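\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage{xspace}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\avg}{\textsc{Averaging}\xspace}
\newcommand{\digit}{\textsc{Digit}\xspace}
\newcommand{\rnk}{\textsc{Rank}\xspace}
\newcommand{\mom}{\textsc{Momentum}\xspace}

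\title{\textbf{Digit-by-Digit Community Detection\\ in Volume-Regular Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \avg dynamics, each node of a graph starts from a random value and
repeatedly replaces it with the mean of its neighbors' values. Becchetti,
Cruciani, Pasquale and Rizzo (2019) studied how this process reveals the $k$
communities of a volume-regular graph. Their guarantee is confined to a time
window that depends on the graph. It also needs bounds on the degrees and on
the community sizes, and a spectral separation that grows with $\log n$.

We keep the update rule, start from Gaussian values, and let each node output
one binary digit of its value, at a position set by the size of its last
change. The resulting dynamics uses no global information and has no time
window. It allows arbitrary degrees and community sizes, and a constant spectral
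separation suffices. If the nodes know $k$, a second rule recovers the partition
exactly under any positive spectral gap. If they know where the gap lies, an
accelerated rule reduces the dependence of the running time on a small gap to
its square root. For sparse cuts, its number of rounds is optimal among all
anonymous algorithms, including the leading constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral clustering finds $k$ communities in a graph by computing the $k$ main
eigenvectors of the transition matrix $P$ of its random walk. Becchetti et
al.~\cite{BCNPT} discovered that a much simpler process can sometimes do the same
job. In their \avg dynamics, nodes draw random signs and then keep averaging the
values of their neighbors. The label of a node records whether its value has
just gone up or down. We call this the \emph{sign rule}.

Becchetti, Cruciani, Pasquale and Rizzo~\cite{BCPR} carried this approach to
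\emph{clustered volume-regular} graphs, whose $k$ main eigenvectors are constant
on each community. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P$
and let $\lambda=\max_{q>k}|\lambda_q|<\lambda_k$.\footnote{The statement
in~\cite{BCPR} has $\lambda_{k+1}$ in place of $\lambda$, but Lemma~4.5 there uses
it as a bound on the modulus of all the remaining eigenvalues.} Let the weighted
degrees range from $1$ to $\Delta$, and the community sizes from $n_{\min}$ to
$n_{\max}$. Their main theorem~\cite[Theorem~4.1]{BCPR} assumes
\begin{equation}\label{eq:old}
\Delta\le\frac{\sqrt{n_{\min}}}{25},\qquad
2\Delta\frac{n_{\max}}{n_{\min}}<k\le\sqrt n,\qquad
\lambda_k\ge\frac{7\lambda_2-5}{2},\qquad
1-\lambda_2\le\frac{\lambda_k\ln(\lambda_k/\lambda)}{7\ln(2\Delta n)} .
\end{equation}
It states that, between rounds $T_1=\bigO(\log n/\log(\lambda_k/\lambda))$ and
$T_2=\Omega(\lambda_k/(1-\lambda_2))$, the sign rule is
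$(\bigO(n^{-1/2}),1-\Omega(1))$-\emph{community-sensitive}. The first parameter
bounds the probability that two nodes of one community get different labels. The
second bounds the probability that nodes of different communities get the same
label.

The window is inherent in the sign rule. If $\lambda_2$ is simple, the labels
typically end up following the signs of its eigenvector, which distinguish only
two groups. Nodes must therefore know when to stop, and the algorithm is not a
\emph{dynamics}, that is, a local rule independent of the graph and of the round.
The authors of~\cite{BCPR} point to this drawback and to the strength of the
eigenvalue conditions. They ask for variants of \avg with the power of an
explicit spectral method.

\subsection{Our contributions}

We give such variants for volume-regular graphs. Below, $m\le\Delta n$ is the
volume of the graph.

\begin{itemize}
\item We introduce the \digit dynamics, which differs from \avg only in the
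initial distribution and in the labeling rule. If the last change of a node's
value has its leading binary digit in position $p$, the node outputs digit $6p$
of its value. This rule works \emph{at all rounds} after a logarithmic transient
whenever
\[
0<\lambda_2^5\le\lambda_k\qquad\text{and}\qquad\lambda<\lambda_k^6
\]
(Theorem~\ref{thm:main}). There is no condition on degrees, community sizes or
$k$. The ratio $\ln(1/\lambda)/\ln(1/\lambda_k)$ need only exceed $6$, while
\eqref{eq:old} forces it to exceed $2\ln(2\Delta n)$. The first sensitivity
parameter decays exponentially in time and the second tends to $1/2$. Moreover,
a single run almost surely identifies the whole partition from some round on.
Corollary~\ref{cor:old} gives the direct comparison with~\cite{BCPR}.

\item If nodes know $k$, as a spectral method does, we recover the partition
exactly on \emph{every} connected clustered volume-regular graph with
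$\lambda_k>\lambda_{k+1}$, again without a window (Theorem~\ref{thm:rank} and
Remark~\ref{rmk:lazy}).

\item If nodes instead know numbers $a,b$ with $\lambda\le a<b\le\lambda_k$, we
obtain community sensitivity at all rounds from
$(1+o(1))\frac{\ln m}{2\arcosh(b/a)}$ on (Theorem~\ref{thm:mom}). In the worst
case every anonymous algorithm needs $\frac{\ln m}{2\arcosh(1/a)}-\bigO(1)$ rounds
(Theorem~\ref{thm:lower}). The bounds match as $b\to1$, which is the regime of
\eqref{eq:old} when $\lambda$ is constant.

\item We show that a window-free rule with no input cannot work under a gap
condition alone (Proposition~\ref{prop:input}). We also show that the original
algorithm has to be changed: under \eqref{eq:old} with growing $\Delta$, the sign
rule can fail even inside its window (Proposition~\ref{prop:sign}). None of our
proofs relies on~\cite[Theorem~4.1]{BCPR}.
\end{itemize}

The \digit dynamics rests on a comparison of three scales. Up to factors that do
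not depend on the round $t$, values in one community differ by at most
$\lambda^t$, and values in different communities differ by at least $\lambda_k^t$.
Rounding at any scale between these two reveals the partition. The last change
of a node's value has size between $\lambda_k^t$ and $\lambda_2^t$, so its sixth
power is such a scale, and the node can compute it locally.

\subsection{Further related work}

\paragraph{Decentralized algorithms.}
The analysis of several communities in~\cite{BCNPT} concerns regular graphs with
equal communities and $\lambda_2=\lambda_k$. Asynchronous protocols for two
communities appear in~\cite{BCMNPRT,MMM}, and community-sensitive labeling
originates in~\cite{BCMNPRT}. Sun and Zanetti~\cite{SZ} do not need volume
regularity. Their recovery is approximate, their gap parameter must be
$\omega(\log n)$, and their nodes need estimates of the volume, the balance and
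the stopping time. Kempe and McSherry~\cite{KM} compute eigenvectors in a number
of rounds that grows with the mixing time. In~\cite{SSB,ZKS}, each node extracts
eigenvector entries from the history of a wave propagating on the graph.

\paragraph{Clustering from filtered random vectors.}
Lin and Cohen~\cite{LC} observed that one truncated power iteration can separate
many clusters on the real line. They stop it with a global test on successive
increments and then run $k$-means. Guarantees for several filtered random vectors
are given in~\cite{TPGV,Mac}, and equitable partitions are recovered from filter
outputs in~\cite{SS}. In these works the final clustering step is centralized.

\paragraph{Borrowed techniques.}
We use the decomposition into core and error contributions of~\cite{BCPR}.
Hashing a Gaussian projection to its cell in a grid comes from~\cite{DIIM}, and
keeping the parity of the cell from~\cite{Bou}. The grid is fixed in those works,
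whereas in the \digit dynamics each node derives it from the same random values
that it hashes. Chebyshev acceleration is classical~\cite{GV}. Our lower bounds
are locality arguments in the tradition of~\cite{Lin}, and the function $\arcosh$
plays the same role in the diameter bound of~\cite{CFM}.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the model and describes the Gaussian
initialization. Section~\ref{sec:digit} analyzes the \digit dynamics.
Section~\ref{sec:gaps} treats arbitrary gaps, and Section~\ref{sec:lower} contains
the negative results. Section~\ref{sec:concl} lists open questions. The appendix
proves three elementary Gaussian estimates.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Throughout, $G=(V,E,w)$ is a connected undirected graph with $n$ nodes and
positive edge weights. Loops are allowed. The volume of a node is
$\vol(u)=\sum_v w(u,v)$, and $P_{uv}=w(u,v)/\vol(u)$. We assume
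$1\le\vol(u)\le\Delta$. The lower bound holds in unweighted graphs and under the
normalization of~\cite{BCPR} (see also Remark~\ref{rmk:scale}). The communities
$V_1,\dots,V_k$ partition $V$, with $2\le k<n$. Their volumes are $m_1,\dots,m_k$,
with minimum $m_{\min}$ and sum $m\ge n$. We use $\lambda$ only as an upper bound
on $|\lambda_q|$ for $q>k$, so if it vanishes it can be replaced by any small
positive number. We write $\sd$ for the standard deviation and $J$ for the
all-ones matrix.

\subsection{Community-sensitive algorithms}
Algorithms are synchronous and \emph{anonymous}: all nodes run the same program
with private randomness. In each round a node broadcasts a message and receives
the multiset of its neighbors' messages, together with the weights of the edges
that carry them. As in~\cite{BCNPT,BCPR}, nodes compute with real numbers.

\begin{definition}[Community-sensitive algorithm~\cite{BCPR}]
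An algorithm that gives each node a Boolean label is
$(\eps,\delta)$-community-sensitive if the labels of any two nodes of the same
community differ with probability at most $\eps$, and the labels of any two nodes
of different communities agree with probability at most $\delta$.
\end{definition}

The guarantee is informative only if $\eps+\delta<1$. Among $k$ bits at most
$k^2/4$ pairs differ, so $\delta\ge\frac12-\frac1{2(k-1)}$ always holds. Thus $1/2$
is the best value of $\delta$ attainable for all $k$.

Our algorithms also give each node a longer \emph{name}. The names
\emph{reconstruct the partition} if two nodes have equal names exactly when they
belong to the same community.

\subsection{Volume-regular graphs}
A vector is \emph{stepwise} if it is constant on each community.

\begin{definition}[Clustered volume-regular graph~\cite{BCPR}]
The graph $G$ is $k$-volume-regular with respect to $V_1,\dots,V_k$ if each vector
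$P\bm 1_{V_j}$ is stepwise. It is clustered if, in addition, the eigenvalues of $P$
on the space of stepwise vectors are $\lambda_1,\dots,\lambda_k$.
\end{definition}

The first condition says that all nodes of a community send the same fraction of
their volume to $V_j$. Equivalently, the stepwise space is invariant under $P$.

The matrix $P$ is self-adjoint for
$\langle\bm f,\bm g\rangle=\sum_u\vol(u)\bm f(u)\bm g(u)$. On a clustered graph we
fix an orthonormal eigenbasis $\bv_1=\bm 1/\sqrt m,\bv_2,\dots,\bv_n$ whose first
$k$ vectors span the stepwise space. The vectors $\bm 1_{V_i}/\sqrt{m_i}$ are
another orthonormal basis of that space. The kernel of an orthogonal projection
does not depend on the basis, so for $u\in V_i$ and $v\in V_j$
\begin{equation}\label{eq:kernel}
\sum_{q\le k}\bv_q(u)\bv_q(v)=\frac{\mathbf 1[i=j]}{m_i},
\qquad
\sum_{q\le n}\bv_q(u)^2=\frac1{\vol(u)}\le1 .
\end{equation}

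\subsection{Gaussian initialization}
In the \emph{Gaussian initialization}, each node $u$ independently draws
$\bx^{(0)}(u)$ from the normal distribution with mean $0$ and variance $1/\vol(u)$.
The coefficients $\alpha_q=\langle\bx^{(0)},\bv_q\rangle$ satisfy
$\Ex[\alpha_q\alpha_{q'}]=\langle\bv_q,\bv_{q'}\rangle$, so they are independent
standard Gaussians. For a real polynomial $f$ we write
\[
f(P)\bx^{(0)}=\bm c+\bm e,\qquad
\bm c=\sum_{q\le k}f(\lambda_q)\alpha_q\bv_q,\qquad
\bm e=\sum_{q>k}f(\lambda_q)\alpha_q\bv_q .
\]
The \emph{core} $\bm c$ is stepwise, and we denote its value on $V_i$ by $c_i$. It
is independent of the \emph{error} $\bm e$. The next lemma shows that each $c_i$
has randomness of its own, whatever the sizes of the other communities.

\begin{lemma}[Moving one community]\label{lem:core}
Let $G$ be clustered $k$-volume-regular.
\begin{enumerate}
\item[(a)] For every node $u$, $\Ex[\bm e(u)^2]\le\max_{q>k}f(\lambda_q)^2$.
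\item[(b)] Suppose $F=\min_{q\le k}|f(\lambda_q)|>0$ and fix $i$. We can write
$(\alpha_1,\dots,\alpha_k)=\tau\bm w+\bm\alpha^\perp$, where $\bm w$ is a
deterministic unit vector and $\tau$ is a standard Gaussian independent of
$\bm\alpha^\perp$, so that the following holds. For fixed $\bm\alpha^\perp$, the
value $c_i$ is an affine function of $\tau$ with deterministic slope
$s\ge F/\sqrt{m_i}$, and every other $c_j$ is constant. In particular,
$\sd(c_i)\ge s$ and $\sd(c_i-c_j)\ge s$ for $j\ne i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the second identity in \eqref{eq:kernel}. For (b), take
$u\in V_i$ and let $\bm z=(\bv_q(u)/f(\lambda_q))_{q\le k}$. By \eqref{eq:kernel},
its Euclidean norm satisfies $0<\|\bm z\|\le1/(F\sqrt{m_i})$. Let
$\bm w=\bm z/\|\bm z\|$, and let $\tau$ be the component of
$(\alpha_1,\dots,\alpha_k)$ along $\bm w$. For $v\in V_j$, the coefficient of $\tau$
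in $c_j$ is
\[
\frac1{\|\bm z\|}\sum_{q\le k}\bv_q(u)\bv_q(v)=\frac{\mathbf 1[i=j]}{m_i\|\bm z\|}.
\qedhere
\]
\end{proof}

\section{Digit dynamics on clustered volume-regular graphs}\label{sec:digit}

For $z\neq0$, let $\pos(z)$ be the integer $p$ with $2^{-p}\le|z|<2^{1-p}$. This is
the position of the leading binary digit of $z$. We set $\pos(0)=0$.
Algorithm~\ref{alg:digit} uses a fixed integer $r\ge4$. The single choice $r=6$
gives the results announced in the introduction.

\begin{algorithm}[ht]
\caption{\digit dynamics}\label{alg:digit}
\begin{description}
\item[Initialization:] Gaussian.
\item[Update rule:] In round $t\ge1$, each node $u$ performs two steps.
\begin{enumerate}
\item \emph{Averaging:} it computes $\bx^{(t)}(u)=(P\bx^{(t-1)})(u)$ and the change
$\bd^{(t)}(u)=\bx^{(t-1)}(u)-\bx^{(t)}(u)$.
\item \emph{Labeling:} it computes $p=\pos(\bd^{(t)}(u))$. Its name is the pair
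$\bigl(p,\lfloor2^{rp}\bx^{(t)}(u)\rfloor\bigr)$, and its label is the parity of
the second entry.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be a connected clustered $k$-volume-regular graph with $\lambda_k>0$,
$\lambda_2^{r-1}\le\lambda_k$ and $\lambda<\lambda_k^r$. Put
\[
\gamma=\ln\frac{\lambda_k^r}{\lambda},\qquad
\eps_t=\frac{m}{1-\lambda_2}\,e^{-\gamma(t-1)/(r+1)},\qquad
\beta_t=\bigl(t\sqrt{m_{\min}}\bigr)^{2-r}.
\]
For every $t\ge r$ the following hold, with hidden constants that depend only on
$r$.
\begin{enumerate}
\item[(i)] At round $t$, the \digit dynamics is
$\bigl(\bigO(\eps_t),\,\frac12+\bigO(\eps_t+\beta_t)\bigr)$-community-sensitive.
\item[(ii)] With probability $1-\bigO\bigl(n(1+1/\gamma)\eps_t+k^2t\beta_t\bigr)$,
the names reconstruct the partition in all rounds from $t$ on. In particular,
almost surely they do so in all but finitely many rounds.
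\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:old}
Let $C\ge1$ be a constant and let $r=6$. Let $G$ be a connected clustered
$k$-volume-regular graph that satisfies \eqref{eq:old} and
$n^{-C}\le1-\lambda_2\le1/8$. There is
$T_1=\bigO(1+\log n/\log(\lambda_k/\lambda))$ such that, at every round $t\ge T_1$,
the \digit dynamics is
$\bigl(n^{-C},\,\frac12+n^{-C}+\bigO(t^{-4}n_{\min}^{-2})\bigr)$-community-sensitive.
If $G$ has no loops, the bound $1-\lambda_2\le1/8$ follows from \eqref{eq:old}.
\end{corollary}

\begin{remark}[The length of the transient]
The transient depends on $1/(1-\lambda_2)$ only through its logarithm. The same
term occurs in the proof in~\cite{BCPR}, which also uses an inverse-polynomial
lower bound on $1-\lambda_2$. By Cheeger's inequality, such a bound holds when
$\Delta$ is polynomial and the edge weights are at least inverse polynomial.
\end{remark}

\begin{remark}[One run suffices]
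For $r=6$ we have $k^2t\beta_t\le(k/m_{\min})^2$. So if $m_{\min}\ge kn^{\Omega(1)}$,
then with probability $1-n^{-\Omega(1)}$ one run classifies every node correctly
in every round after the transient.
\end{remark}

For the rest of the section we assume the hypotheses of Theorem~\ref{thm:main} and
fix $t\ge r$. The vectors $\bx^{(t)}$ and $\bd^{(t)}$ correspond to the polynomials
$z^t$ and $z^{t-1}(1-z)$. Let $c_i$ and $y_i$ be the values of their respective
cores on $V_i$. For $u\in V_i$,
\begin{equation}\label{eq:vary}
\sd(y_i)^2=\sum_{q=2}^k\lambda_q^{2t-2}(1-\lambda_q)^2\bv_q(u)^2,
\qquad
\frac1{m^2}\le\sum_{q=2}^k\bv_q(u)^2=\frac1{m_i}-\frac1m\le\frac1{m_i},
\end{equation}
where we used \eqref{eq:kernel} and $m-m_i\ge1$. The \emph{ideal name} of $V_i$ is
\[
\nu_i=\bigl(p_i,\lfloor2^{rp_i}c_i\rfloor\bigr),\qquad p_i=\pos(y_i),
\]
and its \emph{ideal label} $b_i$ is the parity of the second entry.
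Lemma~\ref{lem:same} shows that nodes compute the ideal name of their community.
Lemma~\ref{lem:diff} shows that ideal names and labels tell communities apart.

\begin{lemma}[Same community, same name]\label{lem:same}
The name of a node $u\in V_i$ at round $t$ differs from $\nu_i$ with probability at
most $(1+6\cdot2^r)\eps_t$.
\end{lemma}
\begin{proof}
We may assume $\eps_t\le1$. Put $\sigma=\lambda_k^{t-1}(1-\lambda_2)/m\le1$. By
\eqref{eq:vary}, $\sd(y_i)\ge\sigma$. By Lemma~\ref{lem:core}(b),
$\sd(c_i)\ge\lambda_k\sigma$. Let $h$ be the integer power of two in
$(\eps_t\sigma/2,\eps_t\sigma]$ and let $H=h^r$, so that $H\le h\le\sigma$. Consider
the three events
\[
|y_i|>h,\qquad
\lfloor\bd^{(t)}(u)/H\rfloor=\lfloor y_i/H\rfloor,\qquad
\lfloor\bx^{(t)}(u)/H\rfloor=\lfloor c_i/H\rfloor .
\]

Suppose that they all hold. The first gives $2^{-p_i}\ge h$. Hence $2^{-p_i}$,
$2^{1-p_i}$ and $2^{-rp_i}$ are integer multiples of $H$. Almost surely neither
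$y_i$ nor $\bd^{(t)}(u)$ is a multiple of $H$, so the second event gives
$\pos(\bd^{(t)}(u))=p_i$. The third then gives
$\lfloor2^{rp_i}\bx^{(t)}(u)\rfloor=\lfloor2^{rp_i}c_i\rfloor$. So $u$ has name
$\nu_i$.

By Lemma~\ref{lem:core}(a), $\Ex|\bd^{(t)}(u)-y_i|\le2\lambda^{t-1}$ and
$\Ex|\bx^{(t)}(u)-c_i|\le\lambda^t$. These errors are independent of the cores. By
Lemma~\ref{lem:gauss}(a,b) and $\lambda\le\lambda_k$, the probability that one of
the events fails is at most
\[
\frac h\sigma+2\lambda^{t-1}\Bigl(\frac1H+\frac1\sigma\Bigr)
+\lambda^t\Bigl(\frac1H+\frac1{\lambda_k\sigma}\Bigr)
\le\eps_t+\frac{6\lambda^{t-1}}{H}.
\]
Let $\rho=e^{-\gamma(t-1)/(r+1)}\le\eps_t$. Then $\eps_t\sigma=\rho\lambda_k^{t-1}$,
so $H\ge2^{-r}\rho^r\lambda_k^{r(t-1)}$. Also
$\lambda^{t-1}=\rho^{r+1}\lambda_k^{r(t-1)}$. Therefore
$\lambda^{t-1}/H\le2^r\rho\le2^r\eps_t$.
\end{proof}

The difficulty in the next lemma is that the position $p_i$ and the value $c_i$
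are dependent. We move along the line of Lemma~\ref{lem:core}(b). On this line the
positions change only a logarithmic number of times, while the label of $V_i$
alternates rapidly.

\begin{lemma}[Different communities, different digits]\label{lem:diff}
For $i\ne j$, we have $\Prob(\nu_i=\nu_j)=\bigO(\beta_t)$ and
$\bigl|\Prob(b_i=b_j)-\frac12\bigr|=\bigO(\beta_t)$.
\end{lemma}
\begin{proof}
Let $M=t\sqrt{m_i}$, so that $M^{2-r}\le\beta_t$. Apply Lemma~\ref{lem:core}(b) to
$f(z)=z^t$ and community $i$. This gives $\tau$, $\bm\alpha^\perp$ and a slope
$s\ge\lambda_k^t/\sqrt{m_i}$.

We first show that the rounding scale is much smaller than $s$. On $[0,1]$ the
function $z^{t-r}(1-z)^r$ is largest at $z=1-r/t$. Hence, for $2\le q\le k$,
\[
\bigl(\lambda_q^{t-1}(1-\lambda_q)\bigr)^r
=\lambda_q^{(r-1)t}\cdot\lambda_q^{t-r}(1-\lambda_q)^r
\le\lambda_k^t\,(r/t)^r ,
\]
where we used $\lambda_2^{r-1}\le\lambda_k$. With \eqref{eq:vary}, this gives
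$\sd(y_i)^r\le\lambda_k^t(r/t)^rm_i^{-r/2}\le r^rM^{1-r}s$. Put
\[
R=M^{1/(2r)}\sd(y_i),\qquad\eta=r^rM^{3/2-r}.
\]
We may assume $\eta\le1/2$, since otherwise $M=\bigO(1)$ and there is nothing to
prove. The Gaussian tail bound gives
$\Prob(|y_i|>R)\le2\exp(-M^{1/r}/2)=\bigO(M^{2-r})$. Moreover,
\begin{equation}\label{eq:fine}
|y_i|\le R\quad\Longrightarrow\quad2^{-rp_i}\le R^r\le\eta s
\end{equation}
outside the null event $y_i=0$.

If $\nu_i=\nu_j$, then $|c_i-c_j|\le2^{-rp_i}$. By \eqref{eq:fine} and
Lemma~\ref{lem:gauss}(a),
\[
\Prob(\nu_i=\nu_j)\le\Prob(|y_i|>R)+\Prob(|c_i-c_j|\le\eta s)
\le\Prob(|y_i|>R)+\eta=\bigO(M^{2-r}).
\]

For the labels, condition on $\bm\alpha^\perp$. Now $c_j$ is constant, and $c_i$,
$y_i$, $y_j$ are affine functions of $\tau$. Let $A$ be the set of $\tau$ such that
\begin{itemize}
\item $|\tau|\le1/\eta$ and $|y_i|\le R$;
\item for each nonconstant function among $y_i,y_j$, the point $\tau$ is at
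distance at least $\eta$ from its zero.
\end{itemize}
Averaging over $\bm\alpha^\perp$, we get
$\Prob(\tau\notin A)\le3\eta+\Prob(|y_i|>R)$.

The set $A$ is a union of at most three intervals. On each of them, each of
$|y_i|$ and $|y_j|$ is either constant or proportional to the distance from its
zero. In the latter case it is monotone and varies by a factor of at most
$1+2/\eta^2$. So $A$ splits into $\bigO(\log(1/\eta))$ intervals on which $p_i$ and
$p_j$ are both constant.

On such an interval $I$, the label $b_j$ is constant. By \eqref{eq:fine},
$(-1)^{b_i}=(-1)^{\lfloor c_i/H\rfloor}$ on $I$ for a fixed $H\le\eta s$. Given
$\bm\alpha^\perp$, the variable $c_i$ is Gaussian with standard deviation $s$, and
$\tau\in I$ means that $c_i$ lies in an interval. So Lemma~\ref{lem:gauss}(c)
yields
\[
\bigl|\Ex\bigl[(-1)^{b_i+b_j}\mathbf 1[\tau\in I]\bigm|\bm\alpha^\perp\bigr]\bigr|\le\eta .
\]
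Summing over the intervals and averaging over $\bm\alpha^\perp$,
\[
|2\Prob(b_i=b_j)-1|=\bigl|\Ex(-1)^{b_i+b_j}\bigr|
\le\bigO(\eta\log(1/\eta))+\Prob(\tau\notin A)=\bigO(M^{2-r}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:same}, any two given nodes carry the ideal labels of their
communities with probability $1-\bigO(\eps_t)$. With Lemma~\ref{lem:diff}, this
proves (i). The names reconstruct the partition if all nodes carry their ideal
names and the ideal names are distinct. At round $t$ this fails with probability
$\bigO(n\eps_t+k^2\beta_t)$. We have
$\sum_{t'\ge t}\eps_{t'}\le(1+(r+1)/\gamma)\eps_t$, and
$\sum_{t'\ge t}\beta_{t'}=\bigO(t\beta_t)$ because $r\ge4$. A union bound gives the
estimate in (ii), whose error term tends to $0$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
The inequality $z^5\le(7z-5)/2$ holds at $z=7/8$ and at $z=1$, and by convexity it
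holds in between. So $0<\lambda_2^5\le\lambda_k$. The third condition in
\eqref{eq:old} says that $7(1-\lambda_2)\ge2(1-\lambda_k)$. The first gives
$n\ge625$, so $\ln(2\Delta n)\ge7$. The fourth now yields
\[
\ln\frac{\lambda_k}{\lambda}\ge2\ln(2\Delta n)\,\frac{1-\lambda_k}{\lambda_k}
\ge2\ln(2\Delta n)\ln\frac1{\lambda_k}\ge14\ln\frac1{\lambda_k}.
\]
Hence
$\gamma=\ln(\lambda_k/\lambda)-5\ln(1/\lambda_k)\ge\frac9{14}\ln(\lambda_k/\lambda)>0$.
Since $m/(1-\lambda_2)\le n^{C+2}$ and $m_{\min}\ge n_{\min}$, the first claim
follows from Theorem~\ref{thm:main}(i).

If $G$ has no loops, then $0=\operatorname{tr}P\ge1-n\lambda$. So
$\ln(\lambda_k/\lambda)\le\ln n$, and the fourth condition gives
$1-\lambda_2\le\lambda_2/7$, that is, $1-\lambda_2\le1/8$.
\end{proof}

\begin{remark}[Weights of unknown scale]\label{rmk:scale}
Nodes may instead start from independent \emph{standard} Gaussians. The process is
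then invariant under rescaling of the weights, so the normalization
$\min_u\vol(u)=1$ is needed only in the analysis. This initial vector is ours plus
an independent Gaussian vector. Conditioning on the latter only shifts means,
which does not affect Lemma~\ref{lem:gauss}. The upper bounds on the errors and on
$\sd(y_i)$ grow by a factor of at most $\sqrt\Delta$. The same proofs therefore
give Theorem~\ref{thm:main} with $\sqrt\Delta\,\eps_t$ and $\Delta^{r/2}\beta_t$ in
place of $\eps_t$ and $\beta_t$, and Corollary~\ref{cor:old} with $n_{\min}^{-1/2}$
in place of $n_{\min}^{-2}$.
\end{remark}

\section{Graphs with an arbitrary spectral gap}\label{sec:gaps}

We now drop both eigenvalue conditions of Theorem~\ref{thm:main} and assume only
$\lambda<\lambda_k$. By Proposition~\ref{prop:input}, the nodes then need some
input. We consider two choices, neither of which involves the size of the graph.

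\subsection{Known number of communities}

In Algorithm~\ref{alg:rank}, the nodes periodically record their values and
collect one recorded value from each community. A node stores $\bigO(k)$ real
numbers and a counter modulo $k$.

\begin{algorithm}[ht]
\caption{\rnk dynamics, with input $k$}\label{alg:rank}
\begin{description}
\item[Initialization:] Gaussian. Each node sets $z(u)=\bx^{(0)}(u)$ and
$S(u)=\{z(u)\}$.
\item[Update rule:] In round $t\ge1$, each node $u$ computes
$\bx^{(t)}(u)=(P\bx^{(t-1)})(u)$ and then performs one of two steps.
\begin{enumerate}
\item \emph{Merging}, if $k\nmid t$: it replaces $S(u)$ by the union of its own set
and its neighbors' sets. While $|S(u)|>k$, it takes the leftmost closest pair of
$S(u)$ and deletes the larger element.
\item \emph{Naming}, if $k\mid t$: its name becomes the rank in $S(u)$ of an element
nearest to $z(u)$. It then sets $z(u)=\bx^{(t)}(u)$ and $S(u)=\{z(u)\}$.
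\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:rank}
Let $G$ be a connected clustered $k$-volume-regular graph with $\lambda<\lambda_k$,
and let $g=\ln(\lambda_k/\lambda)$. For every $t\ge0$, with probability at least
$1-2m^3(1+1/g)e^{-gt}$, the names of the \rnk dynamics reconstruct the partition in
all rounds from $t+2k$ on.
\end{theorem}
\begin{proof}
Call a round \emph{separated} if every distance between values of one community
is smaller than every distance between values of different communities. Write
$\bx^{(t)}=\bm c+\bm e$ and let $\xi=\max_u|\bm e(u)|$. Round $t$ is separated if
$|c_i-c_j|>4\xi$ for all $i\ne j$. By Lemma~\ref{lem:core},
$\Ex\xi\le\sqrt n\,\lambda^t$ and $\sd(c_i-c_j)\ge\lambda_k^t/\sqrt m$. Since $\xi$ is
independent of $\bm c$, Lemma~\ref{lem:gauss}(a) shows that round $t$ is not
separated with probability at most
\[
\binom k2\cdot4\sqrt{nm}\,e^{-gt}\le2m^3e^{-gt}.
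\]
Summing the geometric series, all rounds from $t$ on are separated with the
stated probability.

Suppose that values are recorded in a separated round, and consider the $k-1$
merging rounds that follow. A set of more than $k$ values contains two from the
same community, so each of its closest pairs comes from one community. Hence a
deletion never removes the last representative of a community from a set.

Call two communities adjacent if an edge joins them. By volume regularity,
\emph{every} node of a community has a neighbor in each adjacent community. By
induction, after $\ell$ merging rounds $S(u)$ represents every community within
distance $\ell$ of the community of $u$. The graph of communities is connected. So
after $k-1$ rounds, $S(u)$ holds exactly one value from each community.

By separation, the element of $S(u)$ nearest to $z(u)$ comes from the community of
$u$. Separation also implies that the values of the $k$ communities span disjoint
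intervals. The name of $u$ is thus the position of its community's interval among
these. Finally, a name held at round $t+2k$ or later is based on values recorded
at round $t$ or later.
\end{proof}

\begin{remark}[Negative eigenvalues]\label{rmk:lazy}
Replacing $P$ by $(I+P)/2$ preserves volume regularity and makes the spectrum
nonnegative. Theorem~\ref{thm:rank} then needs only $\lambda_k>\lambda_{k+1}$. This
is exactly the condition under which the span of the $k$ main eigenvectors is
well defined.
\end{remark}

\subsection{Known position of the gap}

Suppose that nodes know $0<a<b$ with $\lambda\le a$ and $b\le\lambda_k$. Fix
$\eta\in(0,1/2)$ and put $\kappa=\arcosh(b/a)$ and $\theta=e^{-\eta\kappa}$. The \mom
dynamics starts from the Gaussian initialization and computes
\[
\bx^{(1)}=\frac\theta aP\bx^{(0)},\qquad
\bx^{(t)}=\frac{2\theta}aP\bx^{(t-1)}-\theta^2\bx^{(t-2)}\quad(t\ge2).
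\]
The name of $u$ is $\lfloor\bx^{(t)}(u)\rfloor$ and its label is the parity of the
name.

\begin{theorem}\label{thm:mom}
Let $G$ be a connected clustered $k$-volume-regular graph with
$\lambda\le a<b\le\lambda_k$. At every round
\[
t\ge\frac1{1-2\eta}\cdot\frac{\ln m}{2\arcosh(b/a)},
\]
we have $\theta^t\le m^{-\eta/2}$, and the \mom dynamics is
$(6\theta^t,\frac12+7\theta^t)$-community-sensitive. Its names at that round
reconstruct the partition with probability at least $1-(3n+k^2)\theta^t$.
\end{theorem}
\begin{proof}
The bound on $\theta^t$ follows from $\kappa t\ge\frac12\ln m$. We have
$\bx^{(t)}=f(P)\bx^{(0)}$ with $f(z)=\theta^tC_t(z/a)$, where $C_t$ is the Chebyshev
polynomial of the first kind. It satisfies $|C_t|\le1$ on $[-1,1]$ and
$C_t(\cosh z)=\cosh(tz)$. Therefore $|f(\lambda_q)|\le\theta^t$ for $q>k$, and
$f(\lambda_q)\ge\frac12e^{(1-\eta)\kappa t}$ for $q\le k$. The assumption on $t$ says
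that $\sqrt m\le e^{(1-2\eta)\kappa t}$. So Lemma~\ref{lem:core} gives
$\Ex|\bm e(u)|\le\theta^t$ and, for each community, a slope $s$ with
$1/s\le2\theta^t$.

By Lemma~\ref{lem:gauss}(b) with $H=1$, a node of $V_i$ has a name other than
$\lfloor c_i\rfloor$ with probability at most $3\theta^t$. Let $j\ne i$ and condition
on $\bm\alpha^\perp$, which fixes $c_j$. By Lemma~\ref{lem:gauss}(a), the integers
$\lfloor c_i\rfloor$ and $\lfloor c_j\rfloor$ are equal with probability at most
$2\theta^t$. By Lemma~\ref{lem:gauss}(c), they have the same parity with probability
at most $\frac12+\theta^t$. Union bounds finish the proof.
\end{proof}

\begin{remark}[Small gaps]
Since $\cosh\kappa\le e^{\kappa^2/2}$, we have $\kappa\ge\sqrt{2\ln(b/a)}$. With
$a=\lambda$, $b=\lambda_k$ and $\eta=1/4$, the transient is
$\bigO\bigl(\log m/\sqrt{\log(\lambda_k/\lambda)}\bigr)$. The window of~\cite{BCPR}
opens at $\bigO\bigl(\log n/\log(\lambda_k/\lambda)\bigr)$.
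\end{remark}

\section{Lower bounds}\label{sec:lower}

We first show that the time in Theorem~\ref{thm:mom} cannot be improved when $b$ is
close to $1$. The bound holds even with unbounded messages and with full
knowledge of $n$, $k$ and the spectrum.

\begin{theorem}\label{thm:lower}
Let $0<a<b<1$ and $k\ge2$. There are arbitrarily large connected clustered
$k$-volume-regular graphs with equal communities, $\Delta\le2$, $\lambda\le a$ and
$\lambda_2=\lambda_k=b$ on which every anonymous $(\eps,\delta)$-community-sensitive
algorithm with $\eps+\delta<1$ needs at least
$\frac{\ln m}{2\arcosh(1/a)}-\bigO(1)$ rounds. The hidden constant depends only on
$a$ and $k$.
\end{theorem}
\begin{proof}
Choose $p\in(1/2,1)$ with $2\sqrt{p(1-p)}=a$ and put $\rho=p/(1-p)$. Then
$\ln\rho=2\arcosh(1/a)$. For $h\ge1$, define a chain $P_0$ on pairs $(\ell,\pm)$ made
of a level $\ell\in\{0,\dots,h\}$ and a side. With probability $1-p$ it goes down one
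level on the same side, staying put if $\ell=0$. With probability $p$ it goes up one
level on the same side. At level $h$, the upward move is replaced by a move to
$(h,+)$ or $(h,-)$, each with probability $p/2$. The chain is reversible for the
weights $\rho^\ell$.

We claim that all nonconstant eigenfunctions of $P_0$ have eigenvalues in
$[-a,a]$. It suffices to consider functions that are odd or even under the exchange
of sides. On odd functions, $P_0$ acts as a tridiagonal matrix with off-diagonal
entries $p$ and $1-p$. Its only nonzero diagonal entry is $1-p\le a/2$, at level
$0$. If $\phi$ is a nonconstant even eigenfunction, its differences
$\phi(\ell+1)-\phi(\ell)$, $0\le\ell<h$, form an eigenvector with the same eigenvalue
of a tridiagonal matrix with these off-diagonal entries and zero diagonal. A
diagonal similarity turns the off-diagonal entries of either matrix into $a/2$.
The resulting matrices are nonnegative with row sums at most $a$, which proves the
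claim.

Take the chain $\bigl(bI+(1-b)J/k\bigr)\otimes P_0$ on triples $(i,\ell,\pm)$, with
volumes $\rho^\ell$ and with communities given by $i\in[k]$. Its stepwise
eigenvalues are $1,b,\dots,b$, and the others lie in $[-a,a]$. Split each node of
level $\ell$ into $\lfloor\rho^\ell\rfloor$ copies that share its edge weights
equally. This adds only zero eigenvalues and puts all volumes in $[1,2)$. Since
$m=2k\sum_{\ell\le h}\rho^\ell$, we have $h=\ln m/\ln\rho-\bigO(1)$.

Let $u=(1,0,+)$, $v=(1,0,-)$ and $v'=(2,0,-)$. Both $v$ and $v'$ are at distance more
than $2h$ from $u$. After at most $h$ rounds, each of their labels is therefore
independent of the label of $u$. An automorphism maps $v$ to $v'$, so their labels
have the same distribution. Hence $u$ agrees with $v$ and with $v'$ with the same
probability, which forces $1-\eps\le\delta$.
\end{proof}

Next we show that Theorem~\ref{thm:main} needs some hypothesis besides the gap, and
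that Theorem~\ref{thm:rank} needs a term linear in $k$.

\begin{proposition}\label{prop:input}
Let $\eps+\delta<1$, $C\ge1$ and $k\ge4$.
\begin{enumerate}
\item[(a)] No algorithm without input is $(\eps,\delta)$-community-sensitive at all
large rounds for every graph and every clustered volume-regular partition of it
in which $\lambda$ is below the $C$-th power of the least stepwise eigenvalue.
\item[(b)] No algorithm whose input is $k$ and $n$ is
$(\eps,\delta)$-community-sensitive within $k-3$ rounds on all clustered
$k$-volume-regular graphs with $\lambda_k\ge2\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $L$ be the Laplacian of the path on $[k-1]$ and let $Q=I-L/16$. The eigenvalues
and the diagonal entries of $Q$ are at least $3/4$. Given
$\mu_1,\dots,\mu_{k-1}\in[0,1/2]$, define a graph on $[k-1]\times\{-1,1\}$ by
\[
w\bigl((i,s),(j,s')\bigr)=\tfrac12\bigl(Q_{ij}+\mathbf 1[i=j]\,ss'\mu_i\bigr).
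\]
All volumes equal $1$. On functions of $i$, the matrix $P$ acts as $Q$. The function
that equals $s$ on the $i$-th pair and vanishes elsewhere has eigenvalue $\mu_i$. So
the partition into $k-1$ pairs is clustered volume-regular. So is the partition
into $k$ sets obtained by splitting the pair with the largest $\mu_i$.

For (a), take $\mu_1=\frac12(3/4)^C$ and all other $\mu_i=0$. Both partitions satisfy
the gap condition. The labels of the first pair must agree with probability at
least $1-\eps$ for one partition and at most $\delta$ for the other, a
contradiction.

For (b), take $\mu_1=1/4$, $\mu_{k-1}\in\{1/2,1/8\}$ and all other $\mu_i=0$. Both
graphs have $\lambda_k=2\lambda$, and the first pair is split in exactly one of them.
They differ only inside the last pair, at distance $k-2$ from the first. Within
$k-3$ rounds the labels of the first pair thus have the same joint distribution in
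both graphs, which gives the same contradiction.
\end{proof}

The last result shows that the constant in the bound $1-\Omega(1)$
of~\cite[Theorem~4.1]{BCPR} cannot be uniform over the graphs allowed by
\eqref{eq:old}.\footnote{The proof of Lemma~4.6 in~\cite{BCPR} takes
$\lambda_q^t(1-\lambda_q)$, $2\le q\le k$, to be smallest at $q=k$. For
$t<\lambda_k/(1-\lambda_k)$ it is largest there.} Corollary~\ref{cor:old} does apply
to the graphs below.

\begin{proposition}\label{prop:sign}
There is a sequence of connected clustered volume-regular graphs that satisfy
\eqref{eq:old}, with $\lambda_2=1-1/n$ and $\lambda_{k+1}=\lambda_n=1/2$, on which the
following holds. At round $t=\lfloor\sqrt n\rfloor$, the \avg dynamics with random
initial signs and the sign rule gives the same label to two fixed nodes of
different communities with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Let $\Delta\to\infty$ through the integers. Take $k=3\Delta$ communities of
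$N=(\Delta-1)^3$ nodes each. In $V_1$, give volume $\Delta$ to $(\Delta-1)^2$ nodes and
volume $1$ to the rest. Give volume $2$ to all other nodes. Every community then has
volume $2N$. Let $L=I-J/k+L'/2$, where $L'$ is the Laplacian of the graph on $[k]$
with edges $\{1,2\}$ and $\{1,3\}$. The eigenvalues of $L$ are $0$ (simple), $1$,
$3/2$ and $5/2$. For $u\in V_i$ and $v\in V_j$, put
\[
P_{uv}=\frac{\mathbf 1[u=v]}2+\frac{\vol(v)}{4N}\,(I-2L/n)_{ij}.
\]
This chain is reversible for the chosen volumes. It acts as $I-L/n$ on stepwise
vectors and as $I/2$ on their orthogonal complement. Thus $\lambda_2=1-1/n$,
$\lambda_k=1-5/(2n)$, and \eqref{eq:old} holds for large $\Delta$.

Let $\bar x_j$ be the volume-weighted mean of the initial signs in $V_j$. For
$u\in V_i$,
\[
n\bigl(\bx^{(t-1)}(u)-\bx^{(t)}(u)\bigr)=\sum_jB_{ij}\bar x_j+\bigO(n2^{-t}),
\qquad B=L(I-L/n)^{t-1}.
\]
In operator norm $\|B-L\|=o(1)$, so $B_{21}$ and $B_{31}$ tend to $-1/2$. The
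$\bar x_j$ with $j\ne1$ are independent, with mean $0$ and variance $1/N$. Their total
contribution to the sum therefore has variance $\bigO(1/N)$. By the central limit
theorem, $\sqrt{N/\Delta}\,\bar x_1$ converges in distribution to a centered Gaussian
of variance $1/4$. So for $i\in\{2,3\}$ the change of $u$ has the sign of $-\bar x_1$
with probability $1-o(1)$.
\end{proof}

\section{Discussion and Outlook}\label{sec:concl}

On a clustered volume-regular graph with $\lambda<\lambda_k$, the values of the
averaging process determine the partition at all large times. The time window and
the balance conditions of~\cite{BCPR} come from the way the process is started and
read. With a Gaussian start, a node can read its community from later digits of
its value. Under the conditions of Theorem~\ref{thm:main}, its own last change
tells it which digits to use.

\paragraph{Outlook.}
Three questions remain open. First, our proofs use exact volume regularity. If the
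main eigenvectors are only close to stepwise, the variation of $\bv_2$ inside a
community can eventually hide the contribution of $\bv_k$. So we do not settle the
question of~\cite{BCPR} for general graphs. Second, the \digit dynamics reads $r$
times as many digits as are needed to see the sign of a change, and both numbers
grow with time. It would be interesting to obtain the same guarantees with bounded
precision. Third, Theorems~\ref{thm:mom} and~\ref{thm:lower} do not match when
$\lambda_k$ is bounded away from $1$.

\appendix
\section*{Appendix}
\section{Useful inequalities}

\begin{lemma}[Rounding a Gaussian]\label{lem:gauss}
Let $Z$ be Gaussian with any mean and with standard deviation at least $\sigma>0$,
and let $H>0$.
\begin{enumerate}
\item[(a)] $\Prob(|Z|\le H)\le H/\sigma$.
\item[(b)] If $\xi$ is independent of $Z$, then
$\Prob\bigl(\lfloor(Z+\xi)/H\rfloor\ne\lfloor Z/H\rfloor\bigr)\le(1/H+1/\sigma)\,\Ex|\xi|$.
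\item[(c)] For every interval $I$, bounded or not,
$\bigl|\Ex\bigl[(-1)^{\lfloor Z/H\rfloor}\mathbf 1[Z\in I]\bigr]\bigr|\le H/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density $\varphi$ of $Z$ is unimodal and $2\max\varphi\le1/\sigma$. This gives (a).

For (b), fix $\xi$. The event forces $Z\in I+H\mathbb Z$ for an interval $I$ of length
$|\xi|$. Comparing the sum with an integral on each side of the mode gives
$\sum_{\ell\in\mathbb Z}\varphi(z+\ell H)\le1/H+2\max\varphi$ for every $z$. Integrate
over $z\in I$ and average over $\xi$.

For (c), the function $(-1)^{\lfloor z/H\rfloor}$ has a primitive bounded by $H/2$ in
absolute value. Integration by parts bounds the absolute value of the expectation
by $\frac H2\bigl(2\max\varphi+\int|\varphi'|\bigr)=2H\max\varphi$.
\end{proof}

\end{document}
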